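\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\def\R{{\mathbb R}}
\def\St{{\mathbb S}}
\def\Sb{\overline{\mathbb S}}
\def\Nc{{\mathcal N}}
\def\Nb{\overline{\mathcal N}}
\def\Ex{{\mathbf E}}
\def\eps{\varepsilon}

\title{Decomposing stable matrix pairs into convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dissipative Hamiltonian reformulation of Gillis, Mehrmann and Sharma makes the nearest
stable matrix pair problem convex once $n^2-1$ variables are fixed. We determine how far this
can be improved for real $n\times n$ pairs, $n\ge2$. Among all semialgebraic families of convex
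sets of pairs that reproduce the distance to stability, the least number of parameters is exactly
$n^2-\lceil n/2\rceil$. We then count the convex sets of asymptotically stable pairs, chosen
independently of the input, that are needed to solve the problem up to $\eps$ times the Frobenius
norm of the input. Their number is $\eps^{-\Theta(n^2)}$, uniformly in $n$ and in $\eps$ below an
absolute constant. For fixed $n$ and $\eps\to0$ the exponent is $n^2-O(n^{3/2})$. If limits of
stable pairs are admitted, there is a sharp threshold: $n$ sets suffice for $\eps=n^{-1/2}$,
whereas $n^{\Theta(n^2)}$ are needed for $\eps=(1-\tau)n^{-1/2}$, with $\tau\in(0,1)$ fixed and
$n$ large.
\end{abstract}

\section{Introduction}

Consider a differential-algebraic equation $E\dot x=Ax$ with $E,A\in\R^{n,n}$ and $n\ge2$. The
pair $P=(E,A)$ is \emph{regular} if $\det(zE-A)$ is not the zero polynomial, and the roots of
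this polynomial are its \emph{finite eigenvalues}. A regular pair has \emph{index at most one} if
the polynomial has degree $\operatorname{rank}E$. As in~\cite{GilMS}, let $\St$ be the set of
\emph{asymptotically stable} pairs: those that are regular, have index at most one, and have all
finite eigenvalues in the open left half plane. We write $\Sb$ for its closure. The nearest stable
matrix pair problem asks for
\[
d(P):=\dist(P,\St),\qquad\text{in the norm}\quad
\|(E,A)\|:=\big(\|E\|_F^2+\|A\|_F^2\big)^{1/2}.
\]

Gillis, Mehrmann and Sharma~\cite{GilMS} approach this nonconvex problem through
\emph{dissipative Hamiltonian (DH) pairs} $(E,(J-R)Q)$, where $J^T=-J$, $R\succeq0$, $Q$ is
invertible and $Q^TE\succeq0$. The DH pairs with a given factor $Q$ form the convex cone
\[
K_Q:=\{(E,A)\ :\ Q^TE=E^TQ\succeq0,\ \ Q^TA+A^TQ\preceq0\},
\]
and their characterization of $\St$ gives
\begin{equation}\label{eq:DH}
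d(P)=\inf\{\dist(P,K_Q)\ :\ Q\text{ invertible},\ \|Q\|_F=1\}.
\end{equation}
All the nonconvexity is thus confined to $n^2-1$ variables. The algorithm of~\cite{GilMS} is
local and starts by default from $Q=I_n$; better initialization and globalization are left there
as future work. The direct way to globalize~\eqref{eq:DH} is to search over $Q$ and solve a convex
problem for each value, at a cost exponential in $n^2$. One may hope that other convex sets lead
to a much smaller search. The following definitions allow arbitrary ones.

\begin{definition}\label{def:ref}
A \emph{reformulation with $m$ complicating variables} is a family
$(K_\theta)_{\theta\in\Theta}$ of convex sets of pairs such that $\Theta$ is a semialgebraic set
of dimension $m$, the set $\{(\theta,P):P\in K_\theta\}$ is semialgebraic, and
$d(P)=\inf_{\theta}\dist(P,K_\theta)$ for every pair $P$.
\end{definition}

\begin{definition}\label{def:N}
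For $0<\eps\le1$, let $\Nc(n,\eps)$ be the least number of convex sets
$K_1,K_2,\ldots\subseteq\St$ such that
\begin{equation}\label{eq:acc}
\min_j\dist(P,K_j)\le d(P)+\eps\|P\|\qquad\text{for every pair }P.
\end{equation}
Define $\Nb(n,\eps)\le\Nc(n,\eps)$ in the same way, with $K_j\subseteq\Sb$.
\end{definition}

The sets may be projections of convex sets with any number of auxiliary variables. For example,
Definition~\ref{def:ref} covers every description of $\St$ by bilinear matrix inequalities that
become jointly linear in the pair and the auxiliary variables when $\theta$ is fixed. Similarly,
a model with $b$ binary variables and otherwise convex constraints is a list of at most $2^b$
convex sets.

\begin{problem*}{\rm
Find the least number of complicating variables of a reformulation, and the growth of
$\Nc(n,\eps)$ and $\Nb(n,\eps)$.}
\end{problem*}

Put $m_n:=n^2-\lceil n/2\rceil$. We prove the following, where $c,\eps_0>0$ are absolute
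constants.
\begin{itemize}
\item[i)] The least number of complicating variables is exactly $m_n$
(Theorems~\ref{thm:schur} and~\ref{thm:exact}). So~\eqref{eq:DH} can be improved by
$\lceil n/2\rceil-1$ variables and no more.
\item[ii)] For all $n\ge2$ and $\eps\le\eps_0$ we have
$\eps^{-cn^2}\le\Nc(n,\eps)\le4(33/\eps)^{m_n}$ (Theorems~\ref{thm:grid}
and~\ref{thm:uniform}).
\item[iii)] For fixed $n$ and $\eps\to0$, both $\Nc$ and $\Nb$ grow with an exponent between
$n^2-(2n)^{3/2}$ and $m_n$ (Theorem~\ref{thm:exponent}). A plain grid is therefore optimal to
leading order. The halving of the exponent familiar from the approximation of convex
bodies~\cite{Dud74} does not occur.
\item[iv)] We have $\Nb(n,n^{-1/2})\le n$, but $\Nb(n,(1-\tau)n^{-1/2})=n^{\Theta(n^2)}$ as
$n\to\infty$, for each fixed $\tau\in(0,1)$ (Theorem~\ref{thm:threshold}).
\item[v)] For large $n$, any $e^{cn^2}$ convex subsets of $\St$ chosen in advance overestimate
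the distance of a Gaussian pair by a factor of at least $c\sqrt n$, except with probability
$e^{-cn^2}$ (Theorem~\ref{thm:gauss}).
\end{itemize}
These bounds use no complexity hypothesis. They concern the size of a formulation that serves all
inputs. They do not bound the number of its convex pieces that an adaptive algorithm visits on
one input.

The closest earlier works construct particular reformulations. Besides~\cite{GilMS}, DH
parametrizations appear in~\cite{GilS17} for matrices and in~\cite{AggGS25} for pairs and more
general regions. Noferini and Poloni~\cite{NofP21} and Noferini and Nyman~\cite{NofN25} fix Schur
vectors instead, for matrices and for pairs respectively; see the survey~\cite{NofP26}. Our upper
bounds combine their idea with DH cones of size two. The main contribution lies in the lower
bounds, and we know of no earlier ones for this problem. Counting complicating variables is
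customary for bilinear matrix inequalities~\cite{TuaA00}. Obstructions to turning a control
problem into a single linear matrix inequality are studied in~\cite{LMI27}. Bounding the number of
convex pieces by exhibiting infeasible midpoints is the idea of the midpoint lemma of Lubin,
Vielma and Zadik~\cite{LubVZ}, and we use quantitative forms of it. For the lower bounds in~ii)
and~v) that idea is insufficient, since \emph{every} pair is within relative distance $n^{-1/2}$
of $\St$. There we use a topological property of convex sets of invertible matrices.

Section~2 establishes this property and proves~v). Section~3 determines the number of complicating
variables. Section~4 gives the upper bound on $\Nc$, and Section~5 presents three families of
pairs that give the lower bounds. The standard results (F1)--(F5) that we use are stated in the
appendix.

We write $\|\cdot\|_2$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values,
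$\langle T,M\rangle=\tr(T^TM)$, and $\Pi_L$ for the orthogonal projector onto a subspace $L$. The
orthogonal and special orthogonal groups are $O(n)$ and $SO(n)$. A Gaussian matrix or pair has
independent standard normal entries. Throughout, $h:=\lfloor n/2\rfloor$.

\section{Convex sets of stable matrix pairs}

We begin with elementary facts. The role of singular pairs in the closure is also discussed
in~\cite{NofN25}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] If $E$ is invertible, then $(E,A)\in\Sb$ if and only if all eigenvalues of $E^{-1}A$
have nonpositive real part.
\item[ii)] If $(E,A)\in\St$, then $A$ and $E-A$ are invertible. If $(E,A)\in\Sb$, then
$|\det(E+A)|\le|\det(E-A)|$.
\item[iii)] The subspace of pairs in which the $j$th columns of $E$ and $A$ vanish lies in $\Sb$.
Consequently $d(P)\le\|P\|/\sqrt n$ for all $P$, and $\Nb(n,n^{-1/2})\le n$.
\end{itemize}
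\end{lemma}
\begin{proof}
For i), use the continuity of eigenvalues in one direction, and the pairs $(E,A-tE)$, $t>0$, in
the other. For ii), evaluate $\det(zE-A)=\gamma\prod_j(z-\lambda_j)$ at $z=0,\pm1$, use
$|1+\lambda_j|\le|1-\lambda_j|$, and pass to the closure.

For iii), consider the $n$ maximal minors of the other $n-1$ columns of $zE-A$. They are
polynomials of degree at most $n-1$. For the bidiagonal pencil with entries $z$ and $1$ they are
$1,z,\ldots,z^{n-1}$ up to sign. Hence they are linearly independent for generic columns, and
after an arbitrarily small perturbation we may assume so. There is then $v\in\R^n$ such that
inserting $t(z+1)v$ as the $j$th column gives the determinant $t(z+1)^n$. This pair lies in $\St$
for every $t>0$. Finally, every $P$ is within $\|P\|/\sqrt n$ of one of the $n$ subspaces.
\end{proof}

\begin{theorem}[{\cite[Theorems 3 and 4]{GilMS}}]\label{thm:DH}
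A pair $(E,A)$ lies in $\St$ if and only if there is an invertible $Q$ with
$Q^TE=E^TQ\succeq0$ and $Q^TA+A^TQ\prec0$.
\end{theorem}

The next example shows that no fixed $Q$ is better on average than $Q=I_n$.

\begin{example}{\rm
Let $P$ be a Gaussian pair. For every invertible $Q$,
\[
\Ex\dist(P,K_Q)^2=n^2=\tfrac12\Ex\|P\|^2 .
\]
Indeed, by orthogonal invariance we may take $Q$ diagonal. Let $\mathcal C=\{QS:S=S^T\succeq0\}$.
Then $K_Q=\mathcal C^T\times\mathcal C^\circ$, where $\mathcal C^T$ consists of the transposes
and $\mathcal C^\circ$ is the polar cone. The claim follows from Moreau's identity
$\dist(G,\mathcal C)^2+\dist(G,\mathcal C^\circ)^2=\|G\|_F^2$.}
\end{example}

The subspaces in Lemma~\ref{lem:basic} do far better, with mean squared error $2n$, but they
consist of singular pairs. We now show that every convex subset of $\St$ has mean squared error
of order at least $n^2$. Only the invertibility of $A$ is used.

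\begin{lemma}\label{lem:BU}
Let $K$ be a nonempty convex set of invertible real $n\times n$ matrices, and let
$L,Y\subseteq\R^n$ be subspaces with $\dim L>\dim Y$. Then there are unit vectors $x\in L$ and
$y\in Y^\perp$ such that $y^TMx\le0$ for all $M\in K$.
\end{lemma}
\begin{proof}
Suppose not, and put $\Pi=\Pi_{Y^\perp}$. By the separation theorem, for each unit $x\in L$ the
origin is an interior point of the convex set $\Pi Kx\subseteq Y^\perp$. So there are matrices
$M_i\in K$ for which the points $\Pi M_ix$ are the vertices of a simplex in $Y^\perp$ with the
origin in its interior. This persists for $x'$ near $x$, and the barycentric coordinates of the
origin are continuous in $x'$. Locally, we thus obtain a continuous map $x'\mapsto M(x')\in K$
with $\Pi M(x')x'=0$.

Since $K$ is convex, a partition of unity gives such a map on the whole unit sphere of $L$.
Replacing $M(x)$ by $(M(x)+M(-x))/2$ makes it even and preserves both properties. Then
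$x\mapsto M(x)x$ is a continuous odd map from the unit sphere of $L$ into $Y$. It has a zero by
the Borsuk--Ulam theorem, which contradicts the invertibility of $M(x)$.
\end{proof}

Applying the lemma to random subspaces produces many well separated inequalities that are valid
on $K$.

\begin{lemma}\label{lem:width}
There are absolute constants $c_1>0$ and $n_1$ with the following property. For $n\ge n_1$ and
$K$ as in Lemma~\ref{lem:BU}, there is a finite set $\mathcal T$ of matrices of unit Frobenius
norm, supported in the last $h$ rows and the last $2h$ columns, such that
\begin{equation}\label{eq:dual}
\dist(X,K)\ge\max_{T\in\mathcal T}\langle T,X\rangle\quad\text{for all }X,
\qquad
\Ex\max_{T\in\mathcal T}\langle T,G\rangle\ge c_1n\quad\text{for Gaussian }G.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y_0$ be the span of the first $n-h$ coordinate vectors and $H$ the span of the last $2h$.
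Let $k=\lfloor\beta n\rfloor$, where $\beta\in(0,1/20]$ is an absolute constant chosen below. We
take $n$ large, so that $n-h+k\le0.6\dim H$.

Given subspaces $L_1,\ldots,L_k\subseteq H$ of dimension $n-h+k$, apply Lemma~\ref{lem:BU}
successively to $L_i$ and $Y_0+\operatorname{span}(y_1,\ldots,y_{i-1})$. This gives unit vectors
$x_i\in L_i$ and orthonormal vectors $y_i\perp Y_0$. The matrix
\begin{equation}\label{eq:T}
T=k^{-1/2}\sum_{i=1}^ky_ix_i^T
\end{equation}
has unit norm, rank at most $k$ and the required support, and $\langle T,M\rangle\le0$ on $K$.
Thus any set of such matrices satisfies the first inequality in~\eqref{eq:dual}.

Fix a subspace $R\subseteq H$ with $\dim R\le k$, and call $L$ \emph{close to $R$} if
$\|\Pi_L\Pi_R\|_2^2>0.9$. Let $L\subseteq H$ be uniformly random of dimension $n-h+k$. For a unit
vector $u\in H$ we have $\Ex\|\Pi_Lu\|^2\le0.6$. By concentration on the sphere (F3),
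$\|\Pi_Lu\|^2>0.7$ has probability at most $e^{-c_0n}$, where $c_0>0$ does not depend on $\beta$.
The unit sphere of $R$ has a $0.1$-net of at most $21^k$ points, and $0.7/0.9^2<0.9$. Choose
$\beta$ with $\beta\log21\le c_0/2$. Then $L$ is close to $R$ with probability at most
$e^{-c_0n/2}$. For independent $L_1,\ldots,L_k$, the probability that at least $k/2$ of them are
close to $R$ is at most
\[
2^ke^{-c_0nk/4}\le e^{-c_0nk/8}.
\]

We build $\mathcal T$ one element at a time. While $|\mathcal T|<e^{c_0nk/8}$, a union bound
gives $L_1,\ldots,L_k$ such that, for each $T'\in\mathcal T$, fewer than half of them are close
to the row space $R$ of $T'$. The corresponding matrix~\eqref{eq:T} satisfies
\[
\|T-T'\|_F^2\ge\|T(I-\Pi_R)\|_F^2=\frac1k\sum_{i=1}^k\|(I-\Pi_R)x_i\|^2\ge\frac1{20},
\]
and we add it to $\mathcal T$. We end with at least $e^{c_0nk/8}$ matrices at mutual distances at
least $20^{-1/2}$. Sudakov's inequality (F2) gives the second inequality in~\eqref{eq:dual}.
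\end{proof}

\begin{theorem}\label{thm:gauss}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$.
Let $K_1,\ldots,K_N$ be fixed convex subsets of $\St$ with $N\le e^{cn^2}$, and let $P$ be a
Gaussian pair. Then, with probability at least $1-e^{-cn^2}$,
\[
\min_j\dist(P,K_j)\ge cn\qquad\text{and}\qquad d(P)\le2\sqrt n .
\]
\end{theorem}
\begin{proof}
The second components of the pairs in $K_j$ form a convex set of invertible matrices. The maximum
in~\eqref{eq:dual} is a $1$-Lipschitz function. By (F3), the event $\dist(P,K_j)<c_1n/2$ therefore
has probability at most $e^{-c_1^2n^2/8}$. Also $\Ex\|P\|\le\sqrt2\,n$, so $\|P\|>2n$ has
probability at most $e^{-n^2/6}$. Take a union bound and apply Lemma~\ref{lem:basic}\,iii).
\end{proof}

In Section~5 we need a version for the singular matrices
\begin{equation}\label{eq:X}
X(F,F'):=I_{n-2h}\oplus\begin{bmatrix}I_h&F\\F'&F'F\end{bmatrix}
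=I_{n-2h}\oplus\left(\begin{bmatrix}I_h\\F'\end{bmatrix}
\begin{bmatrix}I_h&F\end{bmatrix}\right),\qquad F,F'\in\R^{h,h}.
\end{equation}

\begin{lemma}\label{lem:haar}
There are absolute constants $c_2\in(0,1]$ and $n_2$ such that, for $n\ge n_2$, $K$ as in
Lemma~\ref{lem:BU}, and independent Haar distributed $F,F'\in SO(h)$,
\[
\Pr\big(\dist(X(F,F'),K)\le c_2\sqrt n\big)\le e^{-c_2n^2}.
\]
\end{lemma}
\begin{proof}
The maximum in~\eqref{eq:dual} depends only on the last two $h\times h$ blocks of the last block
row. Call this function $g(U_1,U_2)$. It is convex, positively homogeneous and $1$-Lipschitz. We
compare Gaussian and orthogonal averages in the standard way~\cite{MarP81}.

Let $G_1,G_2$ be Gaussian and $O_1,O_2$ Haar distributed on $O(h)$, all independent. Put
$\mu=\max_i\|G_i\|_2$. The unit ball of the spectral norm is the convex hull of $O(h)$, so
$(G_1,G_2)/\mu$ is a convex combination of pairs of orthogonal matrices. Conditioning on
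$G_1,G_2$ and using (F4), we get
\[
c_1n\le\Ex g(G_1,G_2)=\Ex g(O_1G_1,O_2G_2)\le\Ex\mu\cdot\Ex g(O_1,O_2),
\qquad \Ex\mu\le4\sqrt n .
\]
Multiplying the last column of $O_i$ by $\det O_i$ gives Haar matrices on $SO(h)$ and changes $g$
by less than $3$. Since $F'$ and $F'F$ are independent and Haar distributed on $SO(h)$, we obtain
$\Ex g(F',F'F)\ge c_1\sqrt n/4-3$. Now $\dist(X(F,F'),K)\ge g(F',F'F)$, and concentration on
$SO(h)\times SO(h)$, see (F3), finishes the proof.
\end{proof}

\section{Reformulation with the fewest complicating variables}

For $s\in[0,1]$, let $\mathcal C_s$ be the set of $2\times2$ pairs with
$e_{11},e_{22}\ge0\ge a_{11},a_{22}$ and
\begin{equation}\label{eq:Cs}
e_{12}=s^2e_{21},\qquad s|e_{21}|\le\sqrt{e_{11}e_{22}},\qquad
|a_{12}+s^2a_{21}|\le2s\sqrt{a_{11}a_{22}} .
\end{equation}
This is a closed convex cone. For $s>0$ it equals $K_Q$ with $Q=\diag(1,s^2)$.

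\begin{lemma}\label{lem:lip}
If $P\in\mathcal C_s$ and $s'\in[0,1]$, then $\dist(P,\mathcal C_{s'})\le3|s-s'|\,\|P\|$.
\end{lemma}
\begin{proof}
Let $\delta=|s-s'|$. Replace $e_{12}$ by $s'^2e_{21}$, and add $\delta|e_{21}|$ to $e_{11}$ and
$e_{22}$. The first two conditions in~\eqref{eq:Cs} then hold for $s'$, at squared cost at most
$6\delta^2e_{21}^2$. The third is violated by at most $2\delta(|a_{21}|+\sqrt{a_{11}a_{22}})$.
Changing $a_{12}$ restores it at squared cost at most $8\delta^2\|A\|_F^2$.
\end{proof}

Let $\Theta_n=O(n)\times O(n)\times[0,1]^h$. Its dimension is $n(n-1)+h=m_n$. For
$(U,V,s)\in\Theta_n$, let $K(U,V,s)$ be the convex cone of all $(E,A)$ such that $(U^TEV,U^TAV)$
is block upper triangular with diagonal blocks in $\mathcal C_{s_1},\ldots,\mathcal C_{s_h}$,
followed for odd $n$ by a scalar block $(e,a)$ with $e\ge0\ge a$.

\begin{theorem}\label{thm:schur}
We have $\Sb=\bigcup_{(U,V,s)\in\Theta_n}K(U,V,s)$. In particular, there is a reformulation with
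$m_n$ complicating variables in which the infimum is always attained. If all $s_j>0$, then
$K(U,V,s)$ lies in the closure of a convex subset of $\St$.
\end{theorem}
\begin{proof}
Suppose that all $s_j>0$, and consider the convex set
\begin{equation}\label{eq:open}
K(U,V,s)+\{t(UV^T,-UV^T):t>0\}.
\end{equation}
In the block triangular form of any of its elements, each diagonal block has an invertible first
component and is asymptotically stable by Theorem~\ref{thm:DH}. So~\eqref{eq:open} lies in $\St$.
This proves the last assertion. With Lemma~\ref{lem:lip} it also gives $K(U,V,s)\subseteq\Sb$ for
every $s$.

Conversely, let $(E,A)\in\St$, $B=E-A$ and $T=B^{-1}E$, so that $(E,A)=(BT,B(T-I))$. The index
condition says that zero, if it is an eigenvalue of $T$, is semisimple. Every real matrix of size
at least two has an invariant subspace of dimension two. By induction there is $V\in O(n)$ such
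that $V^TTV$ is block upper triangular with the prescribed block sizes. Let $U$ be the orthogonal
factor in a QR factorization of $BV$. Then $(U^TEV,U^TAV)$ is block upper triangular.

The diagonal blocks are regular and their finite eigenvalues are among those of $(E,A)$. They have
index at most one, since the minimal polynomial of each diagonal block of $V^TTV$ divides that of
$T$. Theorem~\ref{thm:DH} thus gives a factor $Q_j$ for each $2\times2$ block. After absorbing
the singular vectors of $Q_j$ into $U$ and $V$ and scaling, we have $Q_j=\diag(1,s_j^2)$. A
change of sign handles the scalar block. Hence the union contains $\St$. It is closed, because
$\Theta_n$ is compact and the defining conditions are jointly closed in the pair and the
parameters.
\end{proof}

The converse rests on the curvature of $\log|\det|$ along the pairs with purely imaginary
spectrum. Definition~\ref{def:ref} does not require these boundary pairs to belong to any
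$K_\theta$, so the proof works with approximations.

\begin{theorem}\label{thm:exact}
Every reformulation in the sense of Definition~\ref{def:ref} has at least
$m_n=n^2-\lceil n/2\rceil$ complicating variables.
\end{theorem}
\begin{proof}
Let $(K_\theta)_{\theta\in\Theta}$ be a reformulation with $m<m_n$. The definition implies
$K_\theta\subseteq\Sb$. By (F1) we may relabel the family so that $\Theta$ is contained in the
product of $\R^m$ with a finite set.

Let $Z\subseteq\Sb$ be the semialgebraic set of pairs for which $E$ is invertible and $E^{-1}A$
has $n$ distinct eigenvalues on the imaginary axis. At such a pair, the map to the characteristic
polynomial of $E^{-1}A$ is a submersion into the monic polynomials. Locally, $Z$ is the preimage
of the polynomials having the parity of $n$, which form an affine subspace of codimension
$\lceil n/2\rceil$. Thus $Z$ is a manifold of dimension $D=n^2+m_n$.

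By (F1) there is a semialgebraic map $\theta:Z\times(0,1)\to\Theta$ with
$\dist(P,K_{\theta(P,t)})\le t$. Its set $\Sigma$ of points of discontinuity has dimension at
most $D$, so $\dim(\overline\Sigma\setminus\Sigma)<D$. The set $Z\times\{0\}$ has dimension $D$
and is disjoint from $\Sigma$. Hence $(P_0,0)\notin\overline\Sigma$ for some
$P_0=(E_0,A_0)\in Z$. It follows that $\theta(\cdot,t)$ is continuous on one fixed neighborhood
of $P_0$ in $Z$ for all small $t$.

Use the linear coordinates $B=E-A$, $C=E+A$. Both matrices are invertible at $P_0$, where we
denote them by $B_0,C_0$. Near $P_0$ put
\[
\psi=\log|\det B|-\log|\det C| .
\]
Then $\psi=0$ on $Z$, and $\psi\ge0$ on $\Sb$ by Lemma~\ref{lem:basic}. The second derivative of
$\psi$ at $P_0$ in the direction $(\dot B,\dot C)$ is
\[
-\tr\big((B_0^{-1}\dot B)^2\big)+\tr\big((C_0^{-1}\dot C)^2\big).
\]
It is positive definite on the subspace $\mathcal V$ where $B_0^{-1}\dot B$ is skew-symmetric and
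$C_0^{-1}\dot C$ is symmetric. This subspace has dimension $n^2$. Choose $\gamma>0$ and a closed
ball $\mathcal B$ around $P_0$ on which $\psi$ is smooth and
$\nabla^2\psi[v,v]\ge\gamma\|v\|^2$ for all $v\in\mathcal V$. Let $\pi$ be a linear map from
pairs onto $\R^{n^2}$ with kernel $\mathcal V$.

Fix an embedding $\iota$ of the unit sphere of $\R^D$ into $Z\cap\mathcal B$, with image in the
above neighborhood, and put $b=\min_u\|\iota(u)-\iota(-u)\|>0$. For small $t$ the map
\[
u\mapsto\big(\theta(\iota(u),t),\ \pi(\iota(u))\big)
\]
is continuous. As the sphere is connected, we may regard it as a map into $\R^{m+n^2}$. Since
$m+n^2\le D-1$, the Borsuk--Ulam theorem gives antipodal points with the same image. The pairs
$P_\pm=\iota(\pm u)$ are then within $t$ of the same convex set $K_\theta$, and
$P_+-P_-\in\mathcal V$. Their midpoint $P_t\in\mathcal B$ therefore satisfies
\[
d(P_t)\le t\qquad\text{and}\qquad\psi(P_t)\le-\gamma b^2/8 .
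\]
A limit point as $t\to0$ is a pair in $\Sb\cap\mathcal B$ with $\psi<0$, a contradiction.
\end{proof}

\section{Solution by finitely many convex problems}

A grid on $\Theta_n$ gives the upper bound against which all lower bounds will be measured.

\begin{theorem}\label{thm:grid}
For $0<\eps\le1$ we have $\Nb(n,\eps)\le\Nc(n,\eps)\le4(33/\eps)^{m_n}$.
\end{theorem}
\begin{proof}
Let $\delta=\eps/5$. Let $U',V'$ range over the $\delta$-net of $O(n)$ in (F5), and let each
$s_j'$ range over the multiples of $1/\lceil1/\delta\rceil$ in $(0,1]$. Take the convex
sets~\eqref{eq:open} for these parameters. Their number is at most
\[
4(1+10\pi/\eps)^{n(n-1)}\lceil5/\eps\rceil^{h}\le4(33/\eps)^{m_n}.
\]
Given $P$, let $P_*$ be a nearest point of $\Sb$. Since $\Sb$ is a cone, $\|P_*\|\le\|P\|$. By
Theorem~\ref{thm:schur}, $P_*$ lies in some $K(U,V,s)$. Moving $U$ and $V$ to the grid costs at
most $\delta\|P_*\|$ each, and moving $s$ costs at most $3\delta\|P_*\|$ by Lemma~\ref{lem:lip}.
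This gives~\eqref{eq:acc}.
\end{proof}

\section{Examples that need many convex sets}

Suppose that convex sets $K_1,\ldots,K_N\subseteq\Sb$ satisfy~\eqref{eq:acc}. We say that $K_j$
\emph{serves} $P$ if $\dist(P,K_j)\le\eps\|P\|$. Every pair in $\Sb$ is served by some $K_j$.
Moreover, the distance to a convex set is a convex function. So if one $K_j$ serves pairs $P_i$,
then
\begin{equation}\label{eq:hull}
d(P)\le\eps\max_i\|P_i\|\qquad\text{for every convex combination $P$ of the $P_i$.}
\end{equation}
In each case below we give a family in $\Sb$ of which one set can serve only a small fraction.

\subsection{Case 1: Imaginary spectrum and the threshold $n^{-1/2}$}

\begin{theorem}\label{thm:threshold}
There is an absolute constant $c>0$ such that, for all $n\ge2$, $0<\tau<1$ and
$0<\eps\le(1-\tau)/\sqrt n$,
\[
\Nb(n,\eps)\ge\big(c\tau^3/\eps\big)^{n(n-1)/4}.
\]
Hence $\Nb(n,(1-\tau)n^{-1/2})=n^{\Theta(n^2)}$ for fixed $\tau$ and $n\to\infty$, whereas
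$\Nb(n,n^{-1/2})\le n$.
\end{theorem}
\begin{proof}
Let $\mathcal W$ be the set of skew-symmetric $W$ with $\|W\|_2^2\le\tau$, and put
\[
P(W)=\big(I-W,\ (I-W)W\big).
\]
Then $P(W)\in\Sb$ by Lemma~\ref{lem:basic}, and
$\|P(W)\|^2=\tr\big((I+W^TW)^2\big)\le n(1+\tau)^2$.

Suppose that one set serves $P(W_1)$ and $P(W_2)$. With $W=(W_1+W_2)/2$ and
$\Delta=(W_1-W_2)/2$, their midpoint is
\[
(E,A)=\big(I-W,\ (I-W)W+\Delta^T\Delta\big).
\]
We have $\sigma_n(E)\ge1$, and the symmetric part of $E^{-1}$ is
$(I+W^TW)^{-1}\succeq\frac12I$. From $E^{-1}A=W+E^{-1}\Delta^T\Delta$ we obtain
\[
\|E^{-1}A\|_2\le2,\qquad\tr(E^{-1}A)\ge\tfrac12\|\Delta\|_F^2 .
\]
By~\eqref{eq:hull}, some $(M,X)\in\Sb$ is within $\eta:=\eps\sqrt n(1+\tau)\le1-\tau^2$ of
$(E,A)$. Thus $\sigma_n(M)\ge\tau^2$, and $\tr(M^{-1}X)\le0$ by Lemma~\ref{lem:basic}. The
identity
\[
M^{-1}X-E^{-1}A=M^{-1}\big((X-A)-(M-E)E^{-1}A\big)
\]
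now gives $\frac12\|\Delta\|_F^2\le3\sqrt n\,\eta/\tau^2\le6n\eps/\tau^2$. Therefore
$\|W_1-W_2\|_F\le7\sqrt{n\eps}/\tau$.

So $N$ Frobenius balls of this radius cover $\mathcal W$. By (F4), $\mathcal W$ contains at least
half of the volume of the Frobenius ball of radius $a\sqrt{\tau n}$. Comparing volumes in
dimension $n(n-1)/2$ yields
\[
N\ge\frac12\Big(\frac{a^2\tau^3}{49\eps}\Big)^{n(n-1)/4}
\ge\Big(\frac{a^2\tau^3}{196\eps}\Big)^{n(n-1)/4}.
\]
The remaining assertions follow from Theorem~\ref{thm:grid} and Lemma~\ref{lem:basic}\,iii).
\end{proof}

\subsection{Case 2: Rank-deficient $A$ and a uniform bound}

If the convex sets must consist of asymptotically stable pairs, the collapse at $\eps=n^{-1/2}$
disappears. We apply Lemma~\ref{lem:haar} at about $\log(1/\eps)$ scales. This is possible
because equivalence transformations magnify small patches of the family~\eqref{eq:X}, as in the
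parabolic rescaling of harmonic analysis, while preserving convexity and invertibility.

\begin{theorem}\label{thm:uniform}
There are absolute constants $c,\eps_0>0$ such that $\Nc(n,\eps)\ge\eps^{-cn^2}$ for all $n\ge2$
and $0<\eps\le\eps_0$. In this range, $\log\Nc(n,\eps)=\Theta(n^2\log(1/\eps))$.
\end{theorem}
\begin{proof}
For $n<n_2$, use Theorem~\ref{thm:threshold} with $\tau=1/2$ and take $\eps_0$ small. Now let
$n\ge n_2$ and $\eta=c_2/20$. Let $\ell$ be the number of integers $j\ge0$ with
$45\eps\eta^{-2j}\le c_2/2$. If $\eps_0$ is small, then $\ell\ge c_3\log(1/\eps)$ with an absolute
$c_3>0$. Take independent Haar matrices $F_j,F_j'\in SO(h)$ and put
\[
F=\sum_{j=0}^{\ell-1}\eta^jF_j,\qquad F'=\sum_{j=0}^{\ell-1}\eta^jF_j',\qquad
P=\big(0,\ X(F,F')\big).
\]
Every pair $(0,A)$ with invertible $A$ is in $\St$, so $P\in\Sb$. As $\|F\|_2,\|F'\|_2\le2$, we
have $\|P\|\le5\sqrt n$.

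Fix a convex subset of $\St$ and let $K$ be the set of its second components. If the subset
serves $P$, then
\begin{equation}\label{eq:near}
\dist(X(F,F'),K)\le5\eps\sqrt n .
\end{equation}
For $0\le j<\ell$, write $F=\widehat F+\eta^j\widetilde F$ with
$\widehat F=\sum_{i<j}\eta^iF_i$, and split $F'$ in the same way. Set
\[
L_j=I_{n-2h}\oplus\begin{bmatrix}I&0\\-\eta^{-j}\widehat F'&\eta^{-j}I\end{bmatrix},\qquad
R_j=I_{n-2h}\oplus\begin{bmatrix}I&-\eta^{-j}\widehat F\\0&\eta^{-j}I\end{bmatrix}.
\]
These matrices are invertible and have spectral norm at most $3\eta^{-j}$. By~\eqref{eq:X},
$L_jX(F,F')R_j=X(\widetilde F,\widetilde F')$. Since $\|\widetilde F-F_j\|_2\le2\eta$ and
$\|\widetilde F'-F_j'\|_2\le2\eta$, we also have
$\|X(\widetilde F,\widetilde F')-X(F_j,F_j')\|_F\le10\eta\sqrt n$. Hence~\eqref{eq:near} implies
\begin{equation}\label{eq:event}
\dist\big(X(F_j,F_j'),\,L_jKR_j\big)\le(45\eps\eta^{-2j}+10\eta)\sqrt n\le c_2\sqrt n
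\qquad(0\le j<\ell).
\end{equation}

The set $L_jKR_j$ is a convex set of invertible matrices, and it depends only on the $F_i,F_i'$
with $i<j$. Conditionally on those matrices, the $j$th distance in~\eqref{eq:event} is at most
$c_2\sqrt n$ with probability at most $e^{-c_2n^2}$, by Lemma~\ref{lem:haar}. So one set serves
$P$ with probability at most $e^{-c_2n^2\ell}$. As $P$ is always served,
$N\ge e^{c_2n^2\ell}\ge\eps^{-c_2c_3n^2}$. The matching upper bound is Theorem~\ref{thm:grid}.
\end{proof}

\subsection{Case 3: A Jordan block and the leading exponent}

Case~1 uses a one-sided constraint on the trace and gives an exponent of about $n^2/4$. Near a
nilpotent Jordan block, stability forces the higher power sums of the eigenvalues to be small in
\emph{absolute value}. This two-sided constraint is curved in almost all of the $2n^2$ directions.

\begin{theorem}\label{thm:exponent}
For integers $3\le k<n$ there is $c_{n,k}>0$ such that
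\[
\Nb(n,\eps)\ge c_{n,k}\,\eps^{-n(n-k)(1-2/k)}\qquad(0<\eps\le1).
\]
Consequently, for every $n\ge2$,
\[
n^2-(2n)^{3/2}\le\liminf_{\eps\to0}\frac{\log\Nb(n,\eps)}{\log(1/\eps)}
\le\limsup_{\eps\to0}\frac{\log\Nc(n,\eps)}{\log(1/\eps)}\le n^2-\lceil n/2\rceil .
\]
\end{theorem}
\begin{proof}
In this proof, implied constants depend only on $n$ and $k$. It suffices to treat small $\eps$.
Put $\rho=\eps^{1/k}$. Let $N_0$ be the nilpotent Jordan block of size $n$, let $P_0=(I,N_0)$,
and near $P_0$ define $p_j(E,A)=\tr\big((E^{-1}A)^j\big)$.

\emph{The family.} The differentials of $p_1,\ldots,p_n$ at $P_0$ are independent, because
$I,N_0,\ldots,N_0^{n-1}$ are. Their common zero set is therefore, near $P_0$, a manifold of
dimension $D=2n^2-n$. On it $E^{-1}A$ is nilpotent, so it lies in $\Sb$. Parametrize it over its
tangent space $\mathcal L\cong\R^D$ by a smooth map $\varphi$ with $\varphi(0)=P_0$ and
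$\Pi_{\mathcal L}(\varphi(v)-P_0)=v$. Fix one of the convex sets. Let $\Omega$ be the compact set
of $v\in\mathcal L$ such that $\|v\|\le\rho$ and this set serves $\varphi(v)$. We shall bound the
volume of $\Omega$, which we may assume to be positive.

\emph{A two-sided constraint.} For a pair in $\Sb$ near $P_0$, the eigenvalues $\lambda_i$ have
real parts of one sign. Thus
\[
\sum_i|\lambda_i|^2=2\sum_i(\real\lambda_i)^2-p_2\le2p_1^2+|p_2|,
\]
and so
\begin{equation}\label{eq:power}
|p_k|\le\big(2p_1^2+|p_2|\big)^{k/2}.
\end{equation}
On a ball of radius $O(\rho)$ around $P_0$, the functions $p_1,p_2$ are affine up to $O(\rho^2)$.
They vanish on $\varphi(\Omega)$, so they are $O(\rho^2)$ on its convex hull.
By~\eqref{eq:hull}, each point of this hull is within $O(\eps)$ of a pair in $\Sb$. At that pair
$p_1,p_2=O(\rho^2)$ still holds, so~\eqref{eq:power} gives $p_k=O(\rho^k)=O(\eps)$. Since $p_k$ is
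Lipschitz near $P_0$,
\begin{equation}\label{eq:two}
|p_k|=O(\eps)\qquad\text{on the convex hull of }\varphi(\Omega).
\end{equation}

\emph{The Hessian of $p_k$.} In the affine coordinates $E=I+F$, $A=N_0+FN_0+Y$, we have
$E^{-1}A=N_0+(I+F)^{-1}Y$. The quadratic part of $p_k$ at $P_0$ is therefore
$-k\tr(FYN_0^{k-1})$ plus a quadratic form in $Y$ alone. The Hessian has the form
$\left[\begin{smallmatrix}0&H_{12}\\H_{12}^T&H_{22}\end{smallmatrix}\right]$, where $H_{12}$ has
the rank $n(n-k+1)$ of the map $Y\mapsto YN_0^{k-1}$. So the Hessian has rank at least
$r:=2n(n-k+1)$. In orthonormal coordinates, its $r$th singular value is thus bounded below by a
positive constant near $P_0$.

\emph{The volume of $\Omega$.} Choose $v_0,\ldots,v_D\in\Omega$ spanning a simplex of maximal
volume. By Cramer's rule, every $v\in\Omega$ equals $v_0+\sum_it_i(v_i-v_0)$ with $|t_i|\le1$. Let
$U$ be the $2n^2\times D$ matrix with columns $\varphi(v_i)-\varphi(v_0)$. Its singular values
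$\sigma_1\ge\cdots\ge\sigma_D>0$ are $O(\rho)$. Since $\Pi_{\mathcal L}U$ has columns $v_i-v_0$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\Omega\le2^D\sigma_1\cdots\sigma_D .
\end{equation}
Let $q$ be the Taylor polynomial of $p_k$ at $\varphi(v_0)$ of degree $k-1\ge2$. Its remainder on
the convex hull is $O(\rho^k)=O(\eps)$. By~\eqref{eq:two}, the polynomial
$t\mapsto q(\varphi(v_0)+Ut)$ is $O(\eps)$ on the standard simplex of $\R^D$. All norms on the
polynomials of degree at most $k-1$ are equivalent, so its coefficients are $O(\eps)$. In
particular,
\[
\|U^THU\|_2=O(\eps),\qquad H:=\nabla^2p_k(\varphi(v_0)).
\]

Write $H$ in an orthonormal basis that begins with the left singular vectors of $U$. For
$i,j\le D$, its leading $i\times j$ submatrix then has norm $O(\eps/(\sigma_i\sigma_j))$. Put
$\ell=r-2n=2n(n-k)$, and let
\[
D-\ell<i,j\le D,\qquad i+j=2D-\ell+1 .
\]
The submatrix arises from $H$ by deleting $4n^2-i-j=r-1$ rows and columns in total. Setting these
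to zero is a change of rank at most $r-1$, so the submatrix has norm at least $\sigma_r(H)$.
Hence $\sigma_i\sigma_j=O(\eps)$. Pairing the last $\ell$ singular values in this way
in~\eqref{eq:vol} gives
\[
\operatorname{vol}\Omega=O\big(\rho^{D-\ell}\eps^{\ell/2}\big).
\]
The $N$ sets $\Omega$ cover a ball of radius $\rho$ in $\R^D$. So $N$ is at least a positive
constant times $(\rho/\sqrt\eps)^\ell=\eps^{-n(n-k)(1-2/k)}$.

For $n\ge9$, take $k=\lceil\sqrt{2n}\,\rceil$. The exponent is then
$n^2-nk-2n^2/k+2n\ge n^2-(2n)^{3/2}$. For $n\le8$ the last expression is nonpositive. The bound on
the upper limit is Theorem~\ref{thm:grid}.
\end{proof}

\section*{Conclusion}

Measured by its complicating variables, the DH reformulation of~\cite{GilMS} is optimal for $n=2$,
and in general it exceeds the optimum among semialgebraic reformulations by exactly
$\lceil n/2\rceil-1$. Any list of convex sets of asymptotically stable pairs that serves all
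inputs has size exponential in $n^2$, already at a small constant accuracy. Admitting singular
pairs removes this obstacle down to the accuracy $n^{-1/2}$, but not down to any fixed smaller
multiple of it.

Two questions remain: the exact exponent in Theorem~\ref{thm:exponent}, and the least mean squared
distance of a Gaussian pair from a single convex subset of $\St$.

\appendix
\section{Standard results used in the proofs}

\begin{itemize}
\item[(F1)] \emph{Semialgebraic sets} \cite[Chapters 3, 4 and 6]{vdD98}. A semialgebraic set of
dimension $m$ has a semialgebraic injection into the product of $\R^m$ with a finite set. A
semialgebraic family of nonempty sets has a semialgebraic selection. The points of discontinuity
of a semialgebraic map form a semialgebraic set of smaller dimension than its domain. A nonempty
semialgebraic set $\Sigma$ satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$.

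\item[(F2)] \emph{Sudakov's inequality} \cite[Section 7.4]{Ver18}. If the points of a finite set
$\mathcal T$ in a Euclidean space have mutual distances at least $\delta$, and $G$ is standard
Gaussian, then $\Ex\max_{T\in\mathcal T}\langle T,G\rangle\ge c\,\delta\sqrt{\log|\mathcal T|}$
with an absolute $c>0$.

\item[(F3)] \emph{Concentration} \cite[Chapter 5]{Ver18}, \cite[Chapter 5]{Mec19}. Let $f$ be
$1$-Lipschitz for the Euclidean or Frobenius norm, and let $t>0$. Each of the events
$f\ge\Ex f+t$ and $f\le\Ex f-t$ has probability at most $e^{-t^2/2}$ for a standard Gaussian
vector, at most $2e^{-cDt^2}$ on the unit sphere of $\R^D$, and at most $2e^{-cht^2}$ on
$SO(h)\times SO(h)$ with $h\ge3$. Here $c>0$ is absolute.

\item[(F4)] \emph{Spectral norms.} A Gaussian $n\times n$ matrix satisfies
$\Ex\|G\|_2\le2\sqrt n$ \cite[Section 7.3]{Ver18}. Consequently, there is an absolute $a>0$ such
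that $\|W\|_2\le1$ on at least half of the volume of the Frobenius ball of radius $a\sqrt n$ in
the skew-symmetric matrices. Indeed, the direction of $S=G-G^T$ is uniform and independent of
$\|S\|_F$. So $\Ex(\|S\|_2/\|S\|_F)=\Ex\|S\|_2/\Ex\|S\|_F=O(n^{-1/2})$, and Markov's inequality
applies.

\item[(F5)] \emph{Nets.} In the spectral norm, $O(n)$ has a $\delta$-net with at most
$2(1+2\pi/\delta)^{n(n-1)/2}$ elements. Indeed, the exponential is a $1$-Lipschitz map from the
skew-symmetric matrices with $\|W\|_2\le\pi$ onto $SO(n)$, and a ball of radius $\pi$ in a normed
space of dimension $D$ has a $\delta$-net with at most $(1+2\pi/\delta)^D$ points.
\end{itemize}

\end{document}
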